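# Optimal Dimension-Free Primal-Dual Averaging for Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized risk minimization for linear predictors when the data matrix can be queried entrywise, and its rows and columns can be sampled by their squared norms. Earlier dimension-free algorithms for risk minimization in this model address least squares and related quadratic objectives. We propose an algorithm named sub-PDA for general convex losses and separable regularizers, whose running time depends neither on the number of examples nor on the number of features. For smooth nonnegative losses it reaches relative error $\epsilon$ in time $\tilde O(\kappa^2/\epsilon)$, where $\kappa$ is the condition number. Moreover, for every non-affine convex Lipschitz loss we prove upper and lower bounds that agree up to logarithmic factors. With regularization strength $\lambda$, the complexity is $\tilde\Theta(\lambda^{-2}\epsilon^{-1})$ for logistic regression and $\tilde\Theta(\lambda^{-2}\epsilon^{-3})$ for the support vector machine. For Lipschitz losses without strong convexity it is $\tilde\Theta(B^4/\epsilon^4)$, where $B$ bounds the norm of a solution.

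## 1 Introduction

Following the work of Tang [26], a series of classical algorithms has solved the least squares problem
$$\min_x \ \|Ax-b\|^2+\lambda\|x\|^2,\qquad A\in\mathbb R^{n\times d},$$
in time independent of $n$ and $d$. These algorithms sample indices in proportion to squared norms [11]. They return a short description of the solution, from which any requested coordinate can be computed.

In this paper we ask whether the same is possible for the non-quadratic problems of supervised learning, and at what cost. We study
$$\min_{x\in\mathbb R^d}\ P(x)\triangleq\frac1n\sum_{i=1}^n f_i(\langle a_i,x\rangle)+\sum_{j=1}^d r_j(x_j). \tag{1}$$
Here $a_i$ is the $i$th row of $A$, and $f_i$, $r_j$ are convex functions of one variable. Two features separate Problem (1) from least squares. (i) Its solution is not a matrix function applied to a vector, and it need not lie in the row space of $A$. (ii) A sampled inner product passes through a nonlinear map, so an unbiased sketch no longer gives an unbiased update.

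### 1.1 Motivating Examples

The first example is linear classification. After the labels are absorbed into the rows, logistic regression has $f_i(s)=\log(1+e^{-s})$ and the support vector machine (SVM) has $f_i(s)=(1-s)_+$. Both use $r_j(x)=\frac\lambda2x^2$. For rows of norm at most one, stochastic gradient descent solves either problem from $\tilde O(1/(\lambda\epsilon))$ examples [24], but it reads all $d$ features of each.

The second example is feature selection with the elastic net, $r_j(x)=\frac\lambda2x^2+\mu|x|$. When $d$ is very large, one would like to find the features with large weights without visiting every feature. Sign and box constraints on the weights can also be placed in $r_j$.

The third example is robust regression, $f_i(s)=f(s+b_i)$, where $f$ is the Huber, absolute or quantile loss. These losses differ in smoothness, and we will see that this changes the number of entries that must be read.

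### 1.2 Related Works

Length-squared sampling was introduced by Frieze, Kannan and Vempala [11]. Tang [26] used it to match a quantum recommendation algorithm up to polynomial factors, and Chia et al. [8] developed a general framework for matrix functions. Iterative methods for regression were given in [14, 25]. Bakshi and Tang [2] apply a bounded polynomial of degree $D$ with vector error $\varepsilon$ in time $\tilde O(D^{11}\|A\|_F^4/(\|A\|^4\varepsilon^2))$. Chen et al. [6] solve consistent linear systems in time $\tilde O(\|A\|_F^4\|A\|^2\|A^+\|^6/\varepsilon^2)$. The quantum-inspired SVM of [10] is the least squares SVM, and the constant-time method of [16] estimates the minimum of a quadratic function. On the negative side, Mande and Shao [19] proved lower bounds quadratic in $\|A\|_F$. Chakrabarti et al. [5] recently showed that the quartic gap between quantum and dequantized algorithms for linear algebra is tight. These works do not treat Problem (1) with a non-quadratic loss or regularizer.

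Sublinear algorithms for non-quadratic problems form a second line of work. Building on [15], Clarkson, Hazan and Woodruff [9] approximate the maximum margin in time $\tilde O((n+d)/\epsilon^2)$. Their approach was extended to the soft-margin SVM in [17] and to logistic regression in [21]. The coordinate methods of [4] use sampling data structures and are fast on numerically sparse matrices. Quantum algorithms for margin maximization and the Lasso reduce the dependence on $d$ to $\sqrt d$ [18, 7]. On dense data, all of these bounds grow polynomially with $n$ or $d$. For the penalty $\frac\lambda2\|x\|^2$, one could also run a kernel method with sampled inner products. That route relies on the representer theorem, and we know of no analysis of it that gives the optimal exponents.

Our algorithm combines known components. The outer iteration is a form of dual averaging [20], and it is related to conditional gradient methods for saddle points [1, 12]. Storing an iterate as a short combination of sampled rows follows [14, 25]. The bias of the nonlinear map is removed by randomized multilevel estimation [13, 22], which Blanchet et al. [3] applied to the optimization of composed functions.

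### 1.3 Contribution

We propose subsampled primal-dual averaging (sub-PDA). It keeps both the primal and the dual iterate implicit, and it evaluates a coordinate of either one by sampling from its own history. Suppose that the mean squared row norm is at most one. We obtain the following results.

- When the losses are $\beta$-smooth and the regularizer is $\lambda$-strongly convex, sub-PDA runs in time $\tilde O(\kappa^2/\epsilon)$ with $\kappa=\max\{1,\beta/\lambda\}$. For nonnegative losses and the usual penalties, including the elastic net, it returns a $(1+\epsilon)$-approximation.

- When the loss is any fixed non-affine convex Lipschitz function, the complexity of additive error $\epsilon$ is $\tilde\Theta(\beta_\epsilon^2/(\lambda^2\epsilon))$. Here $\beta_\epsilon$ is the curvature of the loss at accuracy $\epsilon$, defined in (6). The lower bound holds for all adaptive randomized algorithms. In particular, the SVM needs about $\epsilon^{-2}$ times as many entries as logistic regression.

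- When the losses are Lipschitz and the regularizer is only convex, the complexity is $\tilde\Theta(B^4/\epsilon^4)$.

To our knowledge, these are the first tight dimension-free bounds in this model for logistic regression and the SVM, and the first dimension-free bound for the elastic net.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_{:j}$ for the $j$th column of $A$, and $v(l)$ for the $l$th coordinate of a vector $v$. The convex conjugate of $\phi$ is $\phi^*$, and $\mathrm{prox}_H(s)=\arg\min_z\{\frac12(z-s)^2+H(z)\}$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. We denote a minimizer of $P$ by $x^*$, and $P^*=P(x^*)$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithms of the displayed parameters, and in our results they never hide a dependence on $n$ or $d$. Arithmetic on real numbers and draws from uniform and geometric distributions have unit cost.

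## 2 Algorithm

We first fix the oracle. We are given a number $R$ and distributions $p$ on the examples and $q$ on the features such that
$$\|a_i\|^2\le nR^2p_i,\qquad \|A_{:j}\|^2\le nR^2q_j\qquad\text{for all } i,j. \tag{2}$$
One oracle call returns an entry $A_{ij}$, a value $p_i$ or $q_j$, or a sample from $p$ or $q$.

Length-squared sampling of rows and columns, as in [6], satisfies (2) with $R^2=\|A\|_F^2/n$. It is available after linear-time preprocessing. If $|A_{ij}|\le R/\sqrt d$ for all entries, then the uniform distributions satisfy (2) and no preprocessing is needed.

We describe the algorithm for smooth losses first. The other two cases are reduced to this one.

### 2.1 Subsampled Primal-Dual Averaging for Smooth Losses

Suppose each $f_i$ is $\beta$-smooth and each $r_j$ is $\lambda$-strongly convex. We work in $\mathbb R^{d+n}$, with one coordinate for each feature and one for each example. Define
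$$\tilde A=\sqrt{\frac{\beta}{\lambda n}}\,A,\qquad J=\begin{pmatrix}0&-\tilde A^T\\ \tilde A&0\end{pmatrix},\qquad \kappa=\max\Big\{1,\frac{\beta R^2}{\lambda}\Big\},\qquad K=2\kappa.$$
Let $\pi=\frac12(q,p)$, which is a distribution on the $d+n$ coordinates. By (2),
$$\|J_{:l}\|^2\le K\pi_l\ \text{ for all } l,\qquad\text{and hence}\qquad \|J\|^2\le K. \tag{3}$$
Let $T$ act coordinatewise. For a feature $j$ and an example $i$, set
$$T_j(w)=\sqrt\lambda\,\arg\max_{x}\{\sqrt\lambda\,wx-r_j(x)\},\qquad T_i(w)=\frac{f_i'(\sqrt{n/\beta}\,w)}{\sqrt{\beta n}}.$$
These maps are 1-Lipschitz. For the elastic net, $T_j$ is soft thresholding. The optimality conditions of (1) take the form $v=T(Jv)$.

The algorithm stores only a list of pairs $(l_k,y_k)$, each consisting of a coordinate and a real number. The list defines the following vectors, none of which is ever formed:
$$
\begin{aligned}
&g_0=w_0=0, && g_k=y_kJ_{:l_k}, && w_k=(1-\eta)w_{k-1}+\eta g_k,\\
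&v_k=T(w_k), && \bar v_0=v_0, && \bar v_k=(1-\eta)\bar v_{k-1}+\eta v_{k-1}.
\end{aligned} \tag{4}
$$
Thus $w_k=\sum_{t=0}^k\alpha_{k,t}g_t$, where
$$\alpha_{k,0}=(1-\eta)^k,\qquad \alpha_{k,t}=\eta(1-\eta)^{k-t}\quad(1\le t\le k).$$
The weights $\alpha_k$ form a probability distribution, which can be sampled with one geometric draw. Reading $g_t(l)$ takes at most one entry query.

---
**Algorithm 1** sub-PDA

1. **Input:** accuracy $\delta\in(0,1]$.
2. Set $\eta=\frac{\delta}{272K}$, $N=\lceil\frac4\eta\ln\frac{8K^2}{\delta}\rceil$, $L=\lceil\log_2N\rceil$, $M=\lceil12KL\rceil$.
3. **for** $k=1,\dots,N$: draw $l_k\sim\pi$ and set $y_k=\mathrm{Estimate}(l_k,k-1)/\pi_{l_k}$.
4. **Output:** the list $(l_k,y_k)_{k\le N}$, which describes the vector with coordinates $\hat x_j=\bar v_N(j)/\sqrt\lambda$.

---
**Algorithm 2** $\mathrm{Estimate}(l,k)$

1. Let $t_1,t_2,\dots$ be independent draws from $\alpha_k$. Define the following numbers, and compute them only when needed:
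$$Z_\nu=T_l\Big(\frac1{2^\nu M}\sum_{s=1}^{2^\nu M}g_{t_s}(l)\Big)\quad(0\le\nu<L),\qquad Z_L=T_l(w_k(l)).$$
2. Independently draw a level, equal to $\nu$ with probability $2^{-\nu}$ for $1\le \nu\le L$, and equal to $0$ otherwise.
3. **Return** $Z_0$ if the level is $0$, and $Z_0+2^\nu(Z_\nu-Z_{\nu-1})$ if it is $\nu\ge1$.

---

Given the list, $\hat x_j$ is computed exactly in time $O(N)$ by running (4) on the single coordinate $j$.

Computing $w_{k-1}(l_k)$ exactly at every step would cost about $N^2\approx\kappa^2/\delta^2$ in total. Algorithm 2 instead reads $\tilde O(\kappa)$ list items on average. Its output is noisy but exactly unbiased. Its variance depends on the sizes of the earlier $g_t$, which were produced in the same way. The batch size $M$ is chosen so that this feedback is a contraction.

### 2.2 General Lipschitz Losses

For a convex 1-Lipschitz function $f$, define the second modulus of smoothness
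$$\omega(\tau)=\sup_{s\in\mathbb R}\ \{f(s+\tau)+f(s-\tau)-2f(s)\},\qquad\tau\ge0. \tag{5}$$
If $f$ is not affine, then $\omega$ is an increasing bijection of $[0,\infty)$ (Proposition 3). We then put
$$\tau_\epsilon=\omega^{-1}(\epsilon),\qquad \beta_\epsilon=\epsilon/\tau_\epsilon^2. \tag{6}$$
As $\epsilon\to0$, we have $\beta_\epsilon=\Theta(1)$ for the logistic and Huber losses, and $\beta_\epsilon=\Theta(1/\epsilon)$ for the hinge, absolute and quantile losses.

Let $\bar f$ be the piecewise linear interpolant of $f$ on the grid $\tau\mathbb Z$, and let
$$f^\tau(s)=\frac1\tau\int_{-\tau/2}^{\tau/2}\bar f(s+u)\,du. \tag{7}$$
The derivative of $f^\tau$ is $(\bar f(s+\tau/2)-\bar f(s-\tau/2))/\tau$, so it takes $O(1)$ evaluations of $f$. We run Algorithm 1 with $f^{\tau_\epsilon}$ in place of $f$.

### 2.3 Lipschitz Losses without Strong Convexity

Suppose the $r_j$ are only convex and $\|x^*\|\le B$. We smooth each loss by (7) with $\tau=\epsilon/8$, and we add $\frac\lambda2\|x\|^2$ with $\lambda=\epsilon/(2B^2)$. We then run Algorithm 1 with $\beta=16/\epsilon$ and $\delta=1/4$.

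## 3 Theoretical Results

We state the assumptions first. All proofs are in the appendix.

**Assumption 1.** The matrix $A$ is available through the oracle of Section 2.

**Assumption 2.** Each $r_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and $\lambda$-strongly convex. The maximizer of $sx-r_j(x)$ can be computed at unit cost for any $s$.

**Assumption 3.** Each $f_i$ is convex and $\beta$-smooth, and $f_i'$ can be evaluated at unit cost.

The error of sub-PDA is measured against the squared norm of the primal-dual solution,
$$\mathcal E=\lambda\|x^*\|^2+\frac1{\beta n}\sum_{i=1}^nf_i'(\langle a_i,x^*\rangle)^2.$$
The algorithm does not need to know $\mathcal E$.

**Theorem 1.** *Under Assumptions 1, 2 and 3, the output of Algorithm 1 satisfies*
$$\mathbf E[P(\hat x)]-P^*\le\delta\,\mathcal E.$$
*The expected running time is $O\big(\frac{\kappa^2}{\delta}\log^3\frac{2\kappa}\delta\big)$. Each coordinate of $\hat x$ can then be computed in time $O\big(\frac\kappa\delta\log\frac{2\kappa}\delta\big)$.*

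**Corollary 1.** *Suppose also that $f_i\ge0$ and $r_j\ge r_j(0)=0$. For $\epsilon\in(0,1]$, the choice $\delta=\epsilon/2$ gives $\mathbf E[P(\hat x)]\le(1+\epsilon)P^*$ in expected time $\tilde O(\kappa^2/\epsilon)$.*

For comparison with the quadratic case, $\kappa$ is a scaled squared Frobenius norm and $\delta$ plays the role of a squared vector error. Theorem 1 therefore has the same fourth power of $\|A\|_F$ and the same dependence on accuracy as [2, 6], with no further factor in a degree or a spectral condition number. The error guarantees of those papers are normalized differently from ours.

The description of $\hat x$ also supports prediction and feature sampling.

**Proposition 1.** *In the setting of Theorem 1, suppose each $r_j$ is minimized at $0$.*

*(i) Let $a\in\mathbb R^d$ be a fixed vector whose entries and norm can be queried, and whose indices can be sampled in proportion to $a_j^2$. For any integer $H\ge1$, we can estimate $\langle a,\hat x\rangle$ with mean squared error at most $17\|a\|^2\mathcal E/(\lambda H)$ in expected time $O(H\kappa L^2)$.*

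*(ii) Suppose we can query $\|a_i\|$ and sample $j$ in proportion to $A_{ij}^2$ within any row. If $\hat x\ne0$, we can draw $j$ with probability $\hat x_j^2/\|\hat x\|^2$ in expected time $O(NW/(\lambda\|\hat x\|^2))$. Here $W$ is determined by the list, and $\mathbf E W\le46\kappa\mathcal E$.*

We now turn to a fixed Lipschitz loss.

**Assumption 4.** The losses are $f_i(s)=f(s+b_i)$, where $f$ is convex, 1-Lipschitz and not affine. The offsets $b_i$ and the values of $f$ are available at unit cost. Moreover, $R\le1$ and $P(0)-P^*\le1$.

**Theorem 2.** *Under Assumptions 1, 2 and 4, let $\lambda\le1$ and $\epsilon\le\min\{1,\omega(1)\}$. With a suitable $\delta$, the algorithm of Section 2.2 achieves $\mathbf E[P(\hat x)]-P^*\le\epsilon$ in expected time at most*
$$C_f\,\frac{\beta_\epsilon^2}{\lambda^2\epsilon}\,\log^3\frac2{\lambda\epsilon},$$
*where $C_f$ depends only on $f$. This bound includes the computation of one coordinate of $\hat x$.*

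The lower bound does not restrict the format of the description. A *local solver with $Q$ queries* is a randomized algorithm that receives an index $j$, makes at most $Q$ oracle calls, and returns a number $\hat x_j$. The runs for different $j$ may share their randomness, and so they may repeat a common training phase. The solver has *accuracy $\epsilon$* if, on every instance, $P(\hat x)-P^*\le\epsilon$ with probability at least $2/3$.

To obtain such a solver from Theorem 2, run it with $\epsilon/6$ and stop training at six times the bound on its expected time. Markov's inequality gives the success probability, and $\beta_{\epsilon/6}\le6\beta_\epsilon$ by Proposition 3.

**Theorem 3.** *For every convex, 1-Lipschitz, non-affine $f$ there is $c_f>0$ with the following property. For all $\lambda,\epsilon\in(0,c_f]$, every local solver of accuracy $\epsilon$ under Assumptions 1, 2 and 4 needs*
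$$Q\ \ge\ c_f\,\frac{\beta_\epsilon^2}{\lambda^2\epsilon}.$$
*This holds even when $r_j(x)=\frac\lambda2x^2$, $|A_{ij}|\le1/\sqrt d$, and all offsets and all magnitudes $|A_{ij}|$ are known in advance.*

Since the magnitudes are known, no form of norm sampling can avoid this bound. Taking $f$ to be the logistic loss shows that Theorem 1 is also optimal up to logarithms. The two standard classifiers do not need offsets.

**Corollary 2.** *For rows of norm at most one, the penalty $\frac\lambda2\|x\|^2$, and all sufficiently small $\lambda$ and $\epsilon$, the query and time complexity of a local solver is $\tilde\Theta(\lambda^{-2}\epsilon^{-1})$ for logistic regression and $\tilde\Theta(\lambda^{-2}\epsilon^{-3})$ for the SVM.*

The last theorem removes strong convexity.

**Assumption 5.** Each $f_i$ is convex and 1-Lipschitz, and each $r_j$ is proper, closed and convex. Values of $f_i$ and proximal maps of positive multiples of $r_j$ have unit cost. Moreover, $R\le1$ and $P$ has a minimizer of norm at most a known number $B$.

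**Theorem 4.** *Under Assumptions 1 and 5, for $\epsilon\le B$, the algorithm of Section 2.3 achieves $\mathbf E[P(\hat x)]-P^*\le\epsilon$ in expected time $O\big((B/\epsilon)^4\log^3(2B/\epsilon)\big)$. If $B/\epsilon$ exceeds an absolute constant, every local solver of accuracy $\epsilon$ for this class needs $\Omega((B/\epsilon)^4)$ queries.*

## 4 Conclusion

We have shown that norm sampling gives dimension-free algorithms for convex risk minimization with separable regularizers. For each Lipschitz loss, the second modulus of smoothness determines the complexity up to logarithmic factors, and sub-PDA attains it. Two questions remain open. We do not know whether the logarithmic factors are necessary. We also use sampling weights for both rows and columns, and we do not know whether row access alone gives the same rates.

## 5 Appendix

We begin with the primal-dual form of Problem (1) under Assumptions 2 and 3. Let
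$$\Phi(v)=\sum_{j=1}^d r_j\big(v(j)/\sqrt\lambda\big)+\frac1n\sum_{i=1}^nf_i^*\big(\sqrt{\beta n}\,v(i)\big),$$
where $j$ runs over the feature coordinates and $i$ over the example coordinates. The function $\Phi$ is 1-strongly convex. Hence $\Phi^*$ is finite and 1-smooth, and direct computation gives $\nabla\Phi^*=T$. Define $v^*$ and $w^*$ by
$$v^*(j)=\sqrt\lambda\,x_j^*,\qquad v^*(i)=\frac{f_i'(\langle a_i,x^*\rangle)}{\sqrt{\beta n}},\qquad w^*=Jv^*.$$
Then $\|v^*\|^2=\mathcal E$. We also have $v^*=T(w^*)$. On the example coordinates this is the definition of $T_i$. On the feature coordinates it is the optimality condition $-\frac1n\sum_iA_{ij}f_i'(\langle a_i,x^*\rangle)\in\partial r_j(x_j^*)$. Since $J$ is skew-symmetric,
$$\Phi(v^*)+\Phi^*(w^*)=\langle v^*,w^*\rangle=0. \tag{8}$$
The following two convex functions are nonnegative by the Fenchel–Young inequality:
$$X(v)=\Phi(v)+\Phi^*(w^*)-\langle v,w^*\rangle,\qquad Y(w)=\Phi(v^*)+\Phi^*(w)-\langle v^*,w\rangle.$$

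**Proposition 2.** *(i) If the feature part of $v$ is $\sqrt\lambda\,x$, then $P(x)-P^*\le X(v)+Y(Jv)$.*

*(ii) If $v=T(w)$, then $X(v)+Y(w)=\langle v-v^*,w-w^*\rangle$.*

*(iii) For all $w$ and $e$, we have $\|T(w)-v^*\|^2\le2Y(w)$ and $Y(w+e)\le2Y(w)+\|e\|^2$.*

*Proof.* (i) By (8) and skew-symmetry, $X(v)+Y(Jv)=\Phi(v)+\Phi^*(Jv)$. The feature terms of $\Phi(v)$ sum to $\sum_jr_j(x_j)$. The example terms of $\Phi^*(Jv)$ sum to $\frac1n\sum_if_i(\langle a_i,x\rangle)$. The remaining terms depend only on the example part of $v$; call their sum $F$. Thus $X(v)+Y(Jv)=P(x)+F$. This quantity is nonnegative for every $x$, and taking $x=x^*$ gives $F\ge-P^*$.

(ii) Use $\Phi(v)+\Phi^*(w)=\langle v,w\rangle$ together with (8).

(iii) The function $Y$ is nonnegative and 1-smooth, with gradient $T(w)-v^*$. Therefore $\|\nabla Y(w)\|^2\le2Y(w)$. It follows that
$$Y(w+e)\le Y(w)+\langle\nabla Y(w),e\rangle+\tfrac12\|e\|^2\le2Y(w)+\|e\|^2.\qquad\square$$

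**Proposition 3.** *Let $f$ be convex and 1-Lipschitz.*

*(i) We have $\omega(\tau)\le2\tau$, $\omega(c\tau)\ge c\,\omega(\tau)$ for real $c\ge1$, and $\omega(k\tau)\le k^2\omega(\tau)$ for integers $k\ge1$. In particular, $\omega(\tau)/\tau^2\ge\omega(1)/4$ for $0<\tau\le1$. If $f$ is not affine, $\omega$ is an increasing bijection of $[0,\infty)$.*

*(ii) The function $f^\tau$ is convex, 1-Lipschitz and $\omega(\tau)/\tau^2$-smooth, and $0\le f^\tau-f\le\frac58\omega(\tau)$.*

*Proof.* (i) The first bound follows from the Lipschitz property. The function $\omega$ is a supremum of convex functions and $\omega(0)=0$, which gives the second. A second difference with step $k\tau$ at $s$ is the sum of the second differences with step $\tau$ at $s+i\tau$, $|i|<k$, with weights $k-|i|$. These weights sum to $k^2$, which gives the third. Taking $k=\lceil1/\tau\rceil\le2/\tau$ gives the bound on $\omega(\tau)/\tau^2$.

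If $\omega(\tau)=0$ for some $\tau>0$, then $f$ is affine on every interval of length $2\tau$, and hence affine. Otherwise $\omega$ is continuous, strictly increasing and unbounded.

(ii) Interpolation and averaging preserve convexity and the Lipschitz constant. On a grid cell, $\bar f-f$ is concave and vanishes at the endpoints. It is therefore at most twice its value at the midpoint, which gives
$$0\le\bar f-f\le\omega(\tau/2)\le\omega(\tau)/2.$$
At each knot, the slope of $\bar f$ jumps by at most $\omega(\tau)/\tau$. An open interval of length $\tau$ contains at most one knot. Hence $(f^\tau)''\le\omega(\tau)/\tau^2$ almost everywhere, and $0\le f^\tau-\bar f\le\frac{\omega(\tau)}\tau\cdot\frac\tau8$. $\square$

### 5.1 Proof of Theorem 1

Denote
$$S_k=\sum_{t=0}^k\alpha_{k,t}\|g_t\|^2,\qquad D_k=X(\bar v_k)+Y(w_k),\qquad e_k=J\bar v_k-w_k.$$
These random variables take finitely many values, all of them finite. Let $\mathbf E_{k-1}$ denote expectation given the first $k-1$ list items.

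**Lemma 1.** *Fix the first $k\le N$ list items and a coordinate $l$. Let $\sigma_l^2=\sum_t\alpha_{k,t}g_t(l)^2$. The output of $\mathrm{Estimate}(l,k)$ has mean $v_k(l)$ and variance at most $6L\sigma_l^2/M$. Its expected cost is $O(LM)$.*

*Proof.* The mean is $\mathbf EZ_0+\sum_{\nu=1}^L\mathbf E(Z_\nu-Z_{\nu-1})=Z_L=v_k(l)$.

The draws $g_{t_s}(l)$ are independent, with mean $w_k(l)$ and variance at most $\sigma_l^2$. Consider the average of the first $b$ draws. Its mean squared distance from $w_k(l)$ is at most $\sigma_l^2/b$, and its mean squared distance from the average of the first $2b$ draws is at most $\sigma_l^2/(2b)$. Since $T_l$ is 1-Lipschitz,
$$\mathbf E(Z_0-Z_L)^2\le\frac{\sigma_l^2}M,\qquad \mathbf E(Z_\nu-Z_{\nu-1})^2\le\frac{\sigma_l^2}{2^{\nu-1}M}\quad(1\le\nu\le L).$$
The correction added to $Z_0$ has second moment $\sum_{\nu=1}^L2^\nu\,\mathbf E(Z_\nu-Z_{\nu-1})^2\le2L\sigma_l^2/M$. The variance of the output is therefore at most $2\sigma_l^2/M+4L\sigma_l^2/M\le6L\sigma_l^2/M$.

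Level $\nu$ costs $O(2^\nu M)$. This includes level $L$, because $w_k(l)$ has at most $N\le2^L$ nonzero terms. Averaging over the level gives $O(LM)$. $\square$

**Lemma 2.** *For $1\le k\le N$,*
$$\mathbf E_{k-1}g_k=Jv_{k-1},\qquad \mathbf E_{k-1}\|g_k\|^2\le2K\mathcal E+4KD_{k-1}+\tfrac12S_{k-1}.$$

*Proof.* By (3), $J_{:l}=0$ whenever $\pi_l=0$. The first claim then follows from Lemma 1. For the second, Lemma 1 and (3) give
$$
\begin{aligned}
\mathbf E_{k-1}\|g_k\|^2&=\sum_{l:\,\pi_l>0}\frac{\|J_{:l}\|^2}{\pi_l}\,\mathbf E_{k-1}\big[\mathrm{Estimate}(l,k-1)^2\big]\\
&\le K\Big(\|v_{k-1}\|^2+\frac{6L}MS_{k-1}\Big).
\end{aligned}
$$
The choice of $M$ gives $6KL/M\le1/2$. Finally, Proposition 2(iii) gives
$$\|v_{k-1}\|^2\le2\mathcal E+2\|v_{k-1}-v^*\|^2\le2\mathcal E+4D_{k-1}. \tag{9}$$
$\square$

**Lemma 3.** *Let $\gamma_k=\mathbf E\|g_k\|^2$. Then*
$$
\begin{aligned}
\mathbf ED_k&\le(1-\eta)\mathbf ED_{k-1}+\eta^2(\gamma_k+\mathbf ES_{k-1}),\\
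\mathbf E\|e_k\|^2&\le(1-\eta)\mathbf E\|e_{k-1}\|^2+\eta^2\gamma_k,\\
\mathbf ES_k&=(1-\eta)\mathbf ES_{k-1}+\eta\gamma_k.
\end{aligned}
$$

*Proof.* Write $v=v_{k-1}$ and $w=w_{k-1}$. By the convexity of $X$ and the smoothness of $Y$,
$$D_k\le(1-\eta)X(\bar v_{k-1})+\eta X(v)+Y(w)+\eta\langle v-v^*,g_k-w\rangle+\frac{\eta^2}2\|g_k-w\|^2.$$
Proposition 2(ii) says that $X(v)=\langle v-v^*,w-w^*\rangle-Y(w)$. Substituting this, we obtain
$$D_k\le(1-\eta)D_{k-1}+\eta\langle v-v^*,g_k-w^*\rangle+\eta^2\big(\|g_k\|^2+\|w\|^2\big).$$
By Lemma 2, the inner product has conditional mean $\langle v-v^*,J(v-v^*)\rangle=0$. By Jensen's inequality, $\|w\|^2\le S_{k-1}$. This proves the first line.

Next, $e_k=(1-\eta)e_{k-1}+\eta(Jv-g_k)$. The vector $Jv-g_k$ has conditional mean zero and second moment at most $\gamma_k$, which proves the second line. The third follows from the definition of $\alpha_k$. $\square$

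*Proof of Theorem 1.* Let
$$V_k=\mathbf E\big[2D_k+\|e_k\|^2+14\eta S_k\big].$$
Lemma 3 and then Lemma 2 give
$$
\begin{aligned}
V_k&\le(1-\eta)V_{k-1}+\eta^2\big(17\gamma_k+2\mathbf ES_{k-1}\big)\\
&\le(1-\eta)V_{k-1}+34\eta^2K\mathcal E+\eta\,(34\eta K)\,\mathbf E[2D_{k-1}]+\tfrac34\eta\,\mathbf E[14\eta S_{k-1}].
\end{aligned}
$$
Since $34\eta K=\delta/8\le3/4$, we have
$$V_k\le(1-\eta/4)V_{k-1}+\eta\delta\mathcal E/8.$$

We now bound $V_0$. Since $T$ is 1-Lipschitz, $\|v_0-v^*\|\le\|w^*\|\le\sqrt{K\mathcal E}$. Proposition 2(ii) then gives $D_0\le K\mathcal E$. Also $\|e_0\|^2=\|Jv_0\|^2\le2K(1+K)\mathcal E$, and $S_0=0$. As $K\ge2$, we get $V_0\le4K^2\mathcal E$. Therefore
$$V_k\le4K^2(1-\eta/4)^k\mathcal E+\delta\mathcal E/2. \tag{10}$$
The choice of $N$ gives $4K^2(1-\eta/4)^N\le\delta/2$, so $V_N\le\delta\mathcal E$.

By Proposition 2(i) and (iii),
$$P(\hat x)-P^*\le X(\bar v_N)+Y(w_N+e_N)\le2D_N+\|e_N\|^2.$$
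Taking expectations proves the error bound. By Lemma 1, the expected time is $O(NLM)=O(NKL^2)$, which is the stated bound. $\square$

*Proof of Corollary 1.* Strong convexity at the minimizer $0$ gives $r_j(x)\ge\frac\lambda2x^2$. A nonnegative $\beta$-smooth function satisfies $(f_i')^2\le2\beta f_i$. Hence $\mathcal E\le2P^*$. $\square$

*Proof of Proposition 1.* Summing a geometric series gives
$$\sum_{k=1}^N\alpha_{N,k}(1-\eta/4)^{k-1}\le\tfrac43(1-\eta/4)^N.$$
With (10), this yields $\sum_{k=1}^N\alpha_{N,k}V_{k-1}\le\frac76\delta\mathcal E$. Define $W=\sum_{k=1}^N\alpha_{N,k}S_{k-1}$. The definition of $V_k$ and (9) give
$$\mathbf EW\le\frac{7\delta\mathcal E}{6\cdot14\eta}\le23K\mathcal E,\qquad \sum_{k=1}^N\alpha_{N,k}\mathbf E\|v_{k-1}\|^2\le5\mathcal E. \tag{11}$$
For a feature $j$ we have $T_j(0)=0$, and so $\bar v_N(j)=\sum_{k=1}^N\alpha_{N,k}v_{k-1}(j)$.

(i) Draw $j$ with probability $a_j^2/\|a\|^2$ and draw $k\sim\alpha_N$. Return $0$ if $k=0$. Otherwise return $\|a\|^2\,\mathrm{Estimate}(j,k-1)/(\sqrt\lambda\,a_j)$. Given the list, this has mean $\langle a,\hat x\rangle$. By Lemma 1 and (11), its second moment is at most
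$$\frac{\|a\|^2}\lambda\Big(5\mathcal E+\frac{\mathbf EW}{2K}\Big)\le\frac{17\|a\|^2\mathcal E}\lambda.$$
Average $H$ copies that are independent given the list.

(ii) For $1\le t<N$, let
$$\theta_t=\sum_{k>t}\alpha_{N,k}\alpha_{k-1,t}=\eta^2(N-t)(1-\eta)^{N-1-t}.$$
These weights sum to at most one. Since $|T_j(w)|\le|w|$, we have $|\bar v_N(j)|\le\sum_t\theta_t|g_t(j)|$. Hence
$$\lambda\hat x_j^2\le m_j\triangleq\sum_t\theta_tg_t(j)^2,\qquad\text{and}\qquad\sum_jm_j\le W.$$
The feature part of each $g_t$ is zero or a known multiple of a row of $A$. We can therefore draw $j$ in proportion to $m_j$, by drawing $t$ and then sampling within that row. Accept $j$ with probability $\lambda\hat x_j^2/m_j$. Each trial costs $O(N)$, and the expected number of trials is at most $W/(\lambda\|\hat x\|^2)$. $\square$

### 5.2 Proof of Theorem 2

Let $\tilde P$ be the objective with $f^{\tau_\epsilon}$ in place of $f$, and let $\tilde x$ be its minimizer. By Proposition 3, the new loss is 1-Lipschitz and $\beta_\epsilon$-smooth, and $P\le\tilde P\le P+\frac58\epsilon$. Since $\epsilon/2\le\tau_\epsilon\le1$, we also have
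$$\omega(1)/4\le\beta_\epsilon\le4/\epsilon.$$
Strong convexity gives $\lambda\|\tilde x\|^2\le2(\tilde P(0)-\tilde P(\tilde x))\le4$. The smoothed problem therefore has $\mathcal E\le\mathcal E_f\triangleq4+4/\omega(1)$.

Apply Theorem 1 with $\delta=3\epsilon/(8\mathcal E_f)$. Then
$$\mathbf EP(\hat x)\le\mathbf E\tilde P(\hat x)\le\tilde P(\tilde x)+\tfrac38\epsilon\le P^*+\epsilon.$$
The bounds on $\beta_\epsilon$ show that $\kappa$ is at most a constant multiple of $\beta_\epsilon/\lambda$, and that $\log(2\kappa/\delta)$ is at most a constant multiple of $\log(2/(\lambda\epsilon))$. Both constants depend only on $f$. $\square$

### 5.3 Proof of Theorem 3

We use two published facts.

**Fact 1** (Kolmogorov–Rogozin inequality [23]). For a real random variable $Z$, let $\mathcal Q(Z)=\sup_s\Pr(s\le Z\le s+1)$. There is an absolute constant $C$ such that, for independent $Z_1,\dots,Z_m$,
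$$\mathcal Q\Big(\sum_iZ_i\Big)\le C\Big(\sum_i\big(1-\mathcal Q(Z_i)\big)\Big)^{-1/2}.$$

**Fact 2** (a consequence of [27, Theorem 4.6.1]). There is an absolute constant $C_1$ such that the following holds for $1\le m\le d$. If $G'$ is uniform on $\{\pm1\}^{(m+1)\times d}$, then $\|\frac1dG'G'^T-I\|\le C_1\sqrt{m/d}$ with probability at least $0.99$.

Throughout this subsection, $G$ is uniform on $\{\pm1\}^{m\times d}$ and $\xi_i=d^{-1/2}\sum_jG_{ij}$. We first show that a certain statistic of $G$ cannot be estimated without reading a constant fraction of $G$. We then build an instance whose optimal coordinates approximate this statistic.

**Lemma 4.** *There are absolute constants $C_2,d_0$ with the following property. Let $d\ge d_0$, and let $\varphi:\mathbb R\to\mathbb R$ satisfy $\varphi\ge1$ on $[2,\infty)$ and $\varphi\le-1$ on $(-\infty,-2]$. Fix $j$, and let $F_j=\sum_{i=1}^mG_{ij}\varphi(\xi_i)$. If an adaptive randomized algorithm reads at most $md/10$ entries of $G$ and outputs $\hat F$, then for every $\rho>0$,*
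$$\Pr\big(|\hat F-F_j|\le\rho\sqrt m\big)\le0.1+C_2\big(\rho+m^{-1/2}\big).$$

*Proof.* Fix the random seed. After the algorithm stops, reveal column $j$ as well. For $d\ge40$, at most $md/8$ entries have been revealed. Given this transcript, the remaining entries are independent uniform signs.

Let $\mu_i$ be the conditional mean of $\xi_i$. Call row $i$ good if at most $d/2$ of its entries are revealed and $|\mu_i|\le7$. At most $m/4$ rows fail the first condition. Since $\mathbf E\mu_i^2\le\mathbf E\xi_i^2=1$, the expected number of rows that fail the second is at most $m/49$. By Markov's inequality, at least $m/2$ rows are good, except with probability at most $4/49<0.1$.

Condition on a transcript with at least $m/2$ good rows. For a good row, $\xi_i-\mu_i$ is $d^{-1/2}$ times a sum of between $d/2$ and $d$ independent signs. By the central limit theorem, if $d_0$ is large enough, each of the events $\xi_i-\mu_i\ge9$ and $\xi_i-\mu_i\le-9$ has probability at least an absolute constant $c_0>0$. Thus $G_{ij}\varphi(\xi_i)$ is at least $1$ with probability at least $c_0$, and at most $-1$ with probability at least $c_0$. So its value of $\mathcal Q$ is at most $1-c_0$.

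The terms of $F_j$ are conditionally independent. Fact 1 therefore gives $\mathcal Q(F_j)\le C\sqrt{2/(c_0m)}$. The output $\hat F$ is fixed by the transcript, and the interval of radius $\rho\sqrt m$ around it is covered by at most $2\rho\sqrt m+1$ unit intervals. $\square$

**The hard instance.** Fix $s_1$ with $0\notin\partial f(s_1)$, which is possible because $f$ is not constant. Let
$$\zeta=\arg\min_z\{z^2+f(s_1+z)\}\neq0,\qquad\Gamma=\zeta/\sqrt\lambda.$$
Let $\Lambda$ be an absolute integer constant, chosen below, and set
$$d=\Big\lfloor\frac{\Gamma^2}{\Lambda^2\tau_\epsilon^2}\Big\rfloor,\qquad\tau=\frac{|\Gamma|}{\sqrt d},\qquad m=\Big\lfloor\frac{\omega(\tau)}{8\lambda\tau^2}\Big\rfloor.$$
For small $\lambda$ and $\epsilon$, we have $d\ge1$ and $\Lambda\tau_\epsilon\le\tau\le2\Lambda\tau_\epsilon\le1$. Proposition 3 then gives
$$\Lambda\epsilon\le\omega(\tau)\le4\Lambda^2\epsilon,\qquad m\ge\frac{\omega(\tau)}{16\lambda\tau^2}\ge\frac{\omega(1)}{64\lambda},\qquad\frac md\le\frac{\omega(\tau)}{8\zeta^2}\le\frac{\Lambda^2\epsilon}{2\zeta^2}. \tag{12}$$
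Choose $s_0$ such that the function
$$h(s)=f(s_0+s)+f(s_0-s)-2f(s_0)$$
satisfies $h(\tau)\ge\omega(\tau)/2$. This function is even and convex, and $h\ge h(0)=0$.

Let $u_0=(1,\dots,1)/\sqrt d$. For $1\le i\le m$, let $u_i$ be the $i$th row of $G/\sqrt d$. The data set has $n=4m$ rows. It contains $2m$ copies of $\sqrt\lambda\,u_0$ with offset $s_1$, and the rows $u_i$ and $-u_i$ with offset $s_0$ for each $i\ge1$. With $r_j(x)=\frac\lambda2x^2$, the objective is, up to an additive constant,
$$P(x)=\frac\lambda2\|x\|^2+\frac12f\big(s_1+\sqrt\lambda\langle u_0,x\rangle\big)+\frac1{4m}\sum_{i=1}^mh(\langle u_i,x\rangle). \tag{13}$$

For $\lambda\le1$, all entries have magnitude at most $1/\sqrt d$, so we may take $R=1$. Since $h\ge0$ and $f$ is 1-Lipschitz,
$$P(0)-P^*\le\max_{z\ge0}\big(z/2-z^2/2\big)=1/8.$$
Thus Assumption 4 holds. The magnitudes and offsets do not depend on $G$. Only entry queries carry information about $G$, and each reveals at most one of its entries.

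Let $H=h/(4m\lambda)$ and $\psi(s)=s-\mathrm{prox}_H(s)$. The map $\psi$ is odd and 1-Lipschitz.

**Lemma 5.** *We have $\psi(s)\ge\tau$ for all $s\ge2\tau$.*

*Proof.* If $\mathrm{prox}_H(s)\le\tau$, the claim is immediate. Otherwise $\psi(s)$ is a subgradient of $H$ at a point larger than $\tau$. By convexity and $H(0)=0$,
$$\psi(s)\ge\frac{H(\tau)}\tau\ge\frac{\omega(\tau)}{8m\lambda\tau}\ge\tau.\qquad\square$$

**Lemma 6.** *Define*
$$x^\circ=\Gamma u_0-\sum_{i=1}^m\psi\big(\Gamma\langle u_i,u_0\rangle\big)u_i.$$
*If $m\le d$ and $C_1\sqrt{m/d}\le1/2$, then with probability at least $0.99$,*
$$\|x^*-x^\circ\|\le3C_1^2\sqrt{m/d}\cdot\tau\sqrt m.$$

*Proof.* Let $U$ have rows $u_0,\dots,u_m$, and let $\Delta=UU^T-I$. The diagonal of $\Delta$ is zero. Multiplying the columns of $U$ by independent uniform signs leaves $\Delta$ unchanged and turns $\sqrt d\,U$ into a uniform sign matrix. By Fact 2, $\|\Delta\|\le C_1\sqrt{m/d}\le1/2$ with probability at least $0.99$. We work on this event.

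Put $H_0(s)=\frac1{2\lambda}f(s_1+\sqrt\lambda s)$, and $H_i=H$ for $i\ge1$. By (13), $x^*$ minimizes $\frac12\|x\|^2+\sum_{i=0}^mH_i(\langle u_i,x\rangle)$. Hence
$$x^*=-U^Tz,\qquad\text{where } z_i\in\partial H_i(\langle u_i,x^*\rangle).$$
Let $\Psi$ act coordinatewise by $\Psi_i(s)=s-\mathrm{prox}_{H_i}(s)$. The inclusion above is equivalent to $z=\Psi(Ux^*+z)$. Since $Ux^*+z=-\Delta z$, the vector $z$ is a fixed point of the map $\mathcal M(z')=\Psi(-\Delta z')$. This map is $\|\Delta\|$-Lipschitz.

We have $\mathrm{prox}_{H_0}(0)=\Gamma$ and $\psi(0)=0$. Therefore
$$\mathcal M(0)=(-\Gamma,0,\dots,0),\qquad \mathcal M(\mathcal M(0))=\big(-\Gamma,\ \psi(\Gamma\langle u_1,u_0\rangle),\dots,\psi(\Gamma\langle u_m,u_0\rangle)\big).$$
In particular, $x^\circ=-U^T\mathcal M(\mathcal M(0))$. From $\|z-\mathcal M(0)\|\le\frac12\|z\|$ we get $\|z\|\le2|\Gamma|$. Since $\|U\|\le\sqrt{3/2}$,
$$\|x^*-x^\circ\|\le\|U\|\,\|\Delta\|^2\,\|z\|\le3C_1^2|\Gamma|\,\frac md.$$
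Substituting $|\Gamma|=\tau\sqrt d$ proves the lemma. $\square$

*Proof of Theorem 3.* Choose $\rho=1/(50C_2)$, and then choose $\Lambda$ with $\sqrt{32/\Lambda}\le\rho/2$. By (12), for all sufficiently small $\lambda$ and $\epsilon$ we have
$$d\ge\max\{d_0,m\},\qquad C_2m^{-1/2}\le0.2,\qquad C_1\sqrt{m/d}\le\tfrac12,\qquad3C_1^2\sqrt{m/d}\le\rho/2.$$

Suppose a local solver of accuracy $\epsilon$ makes at most $md/10$ queries. With probability at least $2/3$, strong convexity and (12) give
$$\|\hat x-x^*\|\le\sqrt{2\epsilon/\lambda}\le\sqrt{32/\Lambda}\cdot\tau\sqrt m\le\frac\rho2\,\tau\sqrt m.$$
Together with Lemma 6, we get $\|\hat x-x^\circ\|\le\rho\tau\sqrt m$ with probability at least $0.65$. On this event, at least $99\%$ of the indices $j$ satisfy
$$|\hat x_j-x_j^\circ|\le10\rho\tau\sqrt{m/d}. \tag{14}$$
Hence some fixed $j$ satisfies (14) with probability greater than $0.6$.

Let $\varphi(s)=\psi(\tau s)/\tau$. By Lemma 5 and oddness, $\varphi$ meets the conditions of Lemma 4. Since $\Gamma\langle u_i,u_0\rangle=\mathrm{sign}(\Gamma)\,\tau\xi_i$, we have
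$$\sqrt d\,x_j^\circ=\Gamma-\mathrm{sign}(\Gamma)\,\tau F_j.$$
Therefore $\hat F=\mathrm{sign}(\Gamma)(\Gamma-\sqrt d\,\hat x_j)/\tau$ satisfies $|\hat F-F_j|\le10\rho\sqrt m$ with probability greater than $0.6$. Lemma 4 bounds this probability by $0.1+0.2+0.2=0.5$, a contradiction.

It follows that $Q>md/10$. Finally, by (12) and $\tau\le2\Lambda\tau_\epsilon$,
$$md\ge\frac{\omega(\tau)\,\zeta^2}{16\lambda^2\tau^4}\ge\frac{\zeta^2}{256\Lambda^3}\cdot\frac{\epsilon}{\lambda^2\tau_\epsilon^4}=\frac{\zeta^2}{256\Lambda^3}\cdot\frac{\beta_\epsilon^2}{\lambda^2\epsilon}.\qquad\square$$

*Proof of Corollary 2.* Both losses are nonnegative and satisfy $f(0)\le1$, so Assumption 4 holds. The upper bounds follow from Theorem 2 and the values of $\beta_\epsilon$ below.

For the logistic loss, $f''\le1/4$ gives $\omega(\tau)\le\tau^2/4$. The second difference at $0$ is $2\log\cosh(\tau/2)\ge\tau^2/8$ for $\tau\le1$. Also $f'(0)\ne0$. Thus $\beta_\epsilon=\Theta(1)$, and we may take $s_0=s_1=0$ in the hard instance.

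For the hinge loss, $\omega(\tau)=\tau$ and $\beta_\epsilon=1/\epsilon$. We may take $s_0=1$ and $s_1=0$, so that $b_i\in\{0,1\}$. We remove the offsets with one extra feature. Replace each row by $(b_i,a_i)/\sqrt2$. Add $3n$ copies of $(1,0)/\sqrt2$ and $2n$ copies of $(-1,0)/\sqrt2$. All rows have norm at most one, and their magnitudes still do not depend on $G$.

Let $P'$ be the SVM objective of these $6n$ rows with regularization strength $\lambda/12$. At the point $x'=\sqrt2\,(x_0,x)$,
$$6P'(x')=\frac1n\sum_{i=1}^nf\big(\langle a_i,x\rangle+b_ix_0\big)+\frac\lambda2\|x\|^2+\Big[3(1-x_0)_++2(1+x_0)_++\frac\lambda2x_0^2\Big].$$
As a function of $x_0$, the first term has slopes in $[-1,0]$. At $x_0=1$, the bracket has left derivative $\lambda-1\le0$ and right derivative $\lambda+2\ge1$. So for every $x$, the choice $x_0=1$ is optimal. Consequently,
$$P(x)-P^*\le6\big(P'(x')-\min P'\big).$$
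An SVM solver for the parameters $(\lambda/12,\epsilon/6)$ thus solves the hard instance for $(\lambda,\epsilon)$ with no more queries. $\square$

### 5.4 Proof of Theorem 4

Let $\tilde P$ be the modified objective of Section 2.3, and let $\tilde x$ be its minimizer. By Proposition 3, the smoothed losses are 1-Lipschitz and $(16/\epsilon)$-smooth. Each exceeds the original loss by an amount in $[0,\epsilon/4]$. Hence
$$P^*+\frac\lambda2\|\tilde x\|^2\le\tilde P(\tilde x)\le\tilde P(x^*)\le P^*+\frac\epsilon2.$$
It follows that $\lambda\|\tilde x\|^2\le\epsilon$, and the modified problem has $\mathcal E\le\epsilon+\epsilon/16\le2\epsilon$. Theorem 1 with $\delta=1/4$ gives
$$\mathbf EP(\hat x)\le\mathbf E\tilde P(\hat x)\le\tilde P(\tilde x)+\epsilon/2\le P^*+\epsilon.$$
Since $\kappa\le32B^2/\epsilon^2$, the time bound follows.

For the lower bound, apply Theorem 3 to $f(s)=|s|$ at the fixed accuracy $\epsilon_0=c_f$. For every $\lambda\le c_f$, the hard instance needs $\Omega(\lambda^{-2})$ queries. It has $P(0)-P^*\le1/8$, and so $\|x^*\|\le1/(2\sqrt\lambda)$.

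Replace $P(x)$ by $\theta P(x/\theta)$ with $\theta=\epsilon/\epsilon_0$. This leaves the matrix unchanged and keeps the losses 1-Lipschitz. It multiplies both the accuracy and the norm of the minimizer by $\theta$. Choose $\lambda=\theta^2/(4B^2)$, which is at most $c_f$ once $B/\epsilon$ is large enough. The rescaled instance satisfies Assumption 5 and needs $\Omega(\lambda^{-2})=\Omega((B/\epsilon)^4)$ queries. $\square$
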